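# On the Complexity of Finite-Sum Learning with Unknown Smoothness Using Incrementally Aggregated Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest methods for minimizing an average of $n$ losses sample each loss according to its smoothness constant $L_i$. These constants are often unknown, and practical solvers estimate them during training. We determine, up to logarithmic factors, what such estimation can achieve. For a $\mu$-strongly convex average, let $w_i=\sqrt{L_i/(n\mu)}$, and let $h$ be the largest integer such that at least $h$ of the $w_i$ are at least $h$. Known constants allow $\tilde O(n+\sum_i w_i)$ oracle calls. We prove that with unknown constants the complexity is $\tilde\Theta(n+nh+\sum_i w_i)$. Hence no method that learns its sampling distribution can match importance sampling in general, and the worst-case loss is a factor $\tilde\Theta(\sqrt n)$. The upper bound is attained by *Tested Aggregated Gradients* (TAG), in which each loss adapts its own learning rate through a local test.

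## 1 INTRODUCTION

Many learning problems minimize an average of losses whose curvatures differ widely. Variance-reduced methods exploit this by visiting the stiff losses more often. The largest smoothness constant in their complexity is then replaced by the mean $\bar L$ (Xiao and Zhang, 2014; Allen-Zhu, 2018; Qian et al., 2019). The sharpest bound of this kind is $O((n+\sum_i\sqrt{L_i/(n\mu)})\log(1/\epsilon))$, up to the argument of the logarithm (Jin et al., 2022).

All these methods take $L_1,\dots,L_n$ as input. For a structured predictor, or a loss held privately by a client, useful values may be unavailable. Schmidt et al. (2015, 2017) therefore estimate each constant whenever its loss is sampled, and sample according to the estimates. They report large gains, but their convergence theorems do not cover these adaptive schemes. This leaves a basic question open:

> Can the complexity of importance sampling be attained without knowing the smoothness constants? If not, what can be attained?

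Our approach has parallels in continual federated learning. The C-FLAG method of Keshri et al. (2025) combines a frozen memory with incrementally aggregated gradients (IAG). Its analysis isolates a *forgetting term* and splits it among the clients, and each client controls its share by adapting its own learning rate. We construct an accelerated IAG method whose error splits in the same way. Each share can be observed by querying one loss, and a positive share proves that the smoothness of that loss was underestimated.

**Contributions:**

- We prove that every randomized method needs $\Omega(n+nh+\sum_iw_i)$ calls merely to halve the initial error. This holds even if it knows the list of constants, but not which loss has which.
- We show that TAG matches this bound up to logarithmic factors, without knowing anything about the $L_i$.
- We deduce that the rate $(n+\bar L/\mu)\log(1/\epsilon)$ of Lipschitz sampling cannot be learned. In terms of $\bar L$ alone, the complexity is $\tilde\Theta\big(n(\bar L/\mu)^{1/3}+\sqrt{n\bar L/\mu}\big)$.

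We know of no earlier separation between known and unknown component smoothness. The best earlier guarantee we know for this setting is that of uniform sampling, $\tilde O(n+n\max_iw_i)$. Up to logarithms, TAG is never worse and can be $n$ times faster.

## 2 PROBLEM FORMULATION

We consider
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x).$$

**Assumption 1** (Smoothness). Each $f_i$ is convex and $L_i$-smooth.

**Assumption 2** (Strong convexity). $F$ is $\mu$-strongly convex, and $\mu>0$ is known.

An oracle call $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Given $x_0$, an *$\epsilon$-solution* is a point $x$ with $F(x)-F^*\le\epsilon(F(x_0)-F^*)$. The *profile* of an instance is the multiset $\{L_1,\dots,L_n\}$. A method is *blind* if it is not told which constant belongs to which loss. We write
$$w_i=\sqrt{\frac{L_i}{n\mu}},\qquad W=\sum_iw_i,\qquad \bar\kappa=\frac{\bar L}{\mu}=\sum_iw_i^2\ge1,\qquad \Lambda=\log(2n\bar\kappa).$$
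The new parameter is the Hirsch index of the $w_i$:
$$h=\max\{k\in\{0,\dots,n\}:\ \text{at least $k$ indices satisfy } w_i\ge k\}.$$
Tildes hide powers of $\Lambda$ and $\log(1/\epsilon)$.

Set $g_i=f_i/n$, so that $F=\sum_ig_i$ and $g_i$ is $\mu w_i^2$-smooth. Let
$$D_i(u,v)=g_i(u)-g_i(v)-\langle\nabla g_i(v),u-v\rangle.$$

## 3 TAG ALGORITHM

TAG maintains an integer level $t$, a weight $\lambda=\mu t^2$, and estimates $M_i\ge4\lambda$. Loss $i$ *passes the test* at $(u,v)$ if
$$D_i(u,v)\le\frac{M_i}{8}\|u-v\|^2. \tag{1}$$

Each outer iteration approximately minimizes $P(x)=F(x)+\frac\lambda2\|x-z\|^2$ for a center $z$. It works with *tables* $(v_i,y_i)_{i\le n}$, where $y_i=\nabla g_i(v_i)$. A table defines the lower model
$$\sum_i\big[g_i(v_i)+\langle y_i,x-v_i\rangle\big]+\frac\lambda2\|x-z\|^2\le P(x).$$
The model has minimizer $X(y)=z-\lambda^{-1}\sum_iy_i$, and we denote its minimum by $d(y)$.

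The work is divided into *rounds*. During a round, a memory table $(v_i^0,y_i^0)$ stays frozen, while a current table is refreshed one entry at a time. The round reduces the residual
$$R=\sum_iM_i\Big\|X(y)-v_i-\frac{y_i-y_i^0}{M_i}\Big\|^2,$$
which can be computed without oracle calls. The learning rates and sampling probabilities are
$$\tau_i=\frac12\sqrt{\frac{\lambda}{M_i}},\qquad s=\Big(\sum_i\frac1{\tau_i}\Big)^{-1},\qquad p_i=\frac{s}{\tau_i}. \tag{2}$$
In particular, $s\le\tau_i\le1/4$.

**Procedure Round$(\Delta)$.** Copy the memory into the current table, and set $x=z$ and $\phi_i=u_i=v_i$. While $R>\Delta/2$, draw $i$ with probability $p_i$ and set
$$\hat x=\frac{x+sX(y)}{1+s},\qquad \phi_i^+=\frac{\phi_i+\tau_i\hat x}{1+\tau_i}, \tag{3}$$
$$v_i^+=\phi_i^+-\frac{y_i-y_i^0}{M_i},\qquad y_i^+=\nabla g_i(v_i^+),\qquad u_i^+=v_i^+-\frac{y_i^+-y_i}{M_i}, \tag{4}$$
$$x^+=\hat x-\frac{\tau_i}{\lambda}(y_i^+-y_i). \tag{5}$$
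All other entries are unchanged. After each step, test loss $i$ at $(u_i^+,v_i^+)$. When the loop ends, test every loss at $(X(y),v_i)$. The round *fails*, and stops, at the first failed test. Otherwise it *succeeds*.

A step costs two oracle calls, and the closing tests cost $n$.

**Algorithm 1: TAG.** Input: $x_0$, $\mu$, $\epsilon$.

1. Set $\bar x=q=x_0$, $t=1$, and all $M_i=4\mu$.
2. Set $\lambda=\mu t^2$, $\theta=1/(2t)$ and $z=(\bar x+\theta q)/(1+\theta)$. Query every loss at $z$ and store this table as the memory. If $\nabla F(z)=0$, return $z$. Set $\Delta=\|\nabla F(z)\|^2/(2\lambda)$.
3. Run Round$(\Delta)$.
4. If it fails at loss $i$, double $M_i$. If more than $t$ estimates now exceed $4\lambda$, double $t$, reset all estimates to $4\mu t^2$, and go to step 2. After any other failure, go to step 3.
5. If it succeeds, put $x'=X(y)$ and check
$$\|\nabla F(x')\|^2\le2\lambda\langle\nabla F(x'),z-x'\rangle. \tag{6}$$
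If (6) is false, make the current table the memory, replace $\Delta$ by $3\Delta/4$, and go to step 3.
6. Complete the outer iteration by setting $\bar x\leftarrow x'$ and $q\leftarrow(1-\theta)q+\theta(x'-\nabla F(x')/\mu)$. If the product of $1-\theta$ over all completed iterations is at most $\epsilon/2$, return $\bar x$. Otherwise go to step 2.

## 4 CONVERGENCE ANALYSIS

No result in this section assumes that the estimates $M_i$ are correct. All proofs are in the supplementary material.

Every round has a table $(u_i^\circ,y_i^\circ)$ with residual zero (Lemma A). Put $x^\circ=X(y^\circ)$ and define
$$\Psi_i=D_i(u_i,u_i^\circ)+\frac{\|y_i-y_i^\circ\|^2}{2M_i}+\frac{M_i}{32}\|u_i-v_i\|^2+\frac{\lambda}{4n}\|\phi_i-x^\circ\|^2,$$
$$\Phi=\Big(1+\frac s2\Big)\frac\lambda2\|x-x^\circ\|^2+\sum_i(1+\tau_i)\Psi_i.$$
The initial state satisfies, and (4) preserves,
$$y_i=\nabla g_i(v_i),\qquad \phi_i=u_i+\frac{y_i-y_i^0}{M_i}. \tag{7}$$

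**Lemma 1.** *Consider a step that uses (3), (5), and any refresh of entry $i$ that preserves (7). Conditionally on the current state,*
$$\mathbb E[\Phi^+]\le\Big(1-\frac s3\Big)\Phi+\sum_ip_i\Gamma_i.$$
*Here, with $e_i=y_i^+-y_i$, the forgetting term incurred when $i$ is drawn is*
$$\Gamma_i=(1+\tau_i)\Big(D_i(u_i^+,v_i^+)+\frac{M_i}{32}\|u_i^+-v_i^+\|^2\Big)+\frac{(1+s)\tau_i^2}{2\lambda}\|e_i\|^2-\frac{\|e_i\|^2}{2M_i}.$$

The term $\Gamma_i$ involves neither the unknown solution nor any $L_j$. Section 5 shows how to control it. The next two lemmas turn successful rounds into progress on $F$.

**Lemma 2.** *Fix an execution of step 2, and put $r=\|\nabla F(z)\|/\lambda$ and $\Delta_j=(3/4)^j\lambda r^2/2$. The table obtained after $j\ge0$ successful rounds satisfies*
$$\min P-d(y)\le\Delta_j,\qquad \max_i\|v_i-z\|\le3r.$$
*Condition (6) holds after at most $O(\Lambda)$ successful rounds.*

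**Lemma 3.** *Each completed outer iteration multiplies $F(\bar x)-F^*+\frac\mu2\|q-x^*\|^2$ by at most $1-\theta$.*

## 5 TAG: ADAPTIVE LEARNING RATES

A loss that passes its test has $\Gamma_i\le0$. A loss that fails lowers its rate $\tau_i$ and is sampled more often. Failures are rare, because each one certifies that an estimate was too small.

**Lemma 4.** *At all times,*
$$M_i\le\max\{4\lambda,\,8\mu w_i^2\},\qquad \frac1s\le6\Big(n+\frac Wt\Big),\qquad t\le\max\{1,2h\}.$$
*At most $(t+1)\log_2(2\bar\kappa)$ rounds fail at level $t$.*

One difficulty remains. Lemma 1 averages over all losses, including those that would fail the test but are not drawn. Their terms can be large, and conditioning on passed tests would bias the sampling.

The frozen memory resolves this. Whenever the test would fail, an exact proximal refresh preserves (7) and has $\Gamma_i\le0$. An ideal round that uses this refresh converges whether or not the estimates are correct. The real round agrees with it up to the first failure and then stops, so TAG never has to compute that refresh.

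**Lemma 5.** *Conditionally on the history before it, a round at level $t$ makes $O((n+W/t)\Lambda)$ oracle calls in expectation.*

Up to logarithms, level $t$ needs $t$ successful rounds to halve the error, and it loses one round for each loss with $w_i>t$. These two counts balance at $t\approx h$.

**Theorem 6.** *Under Assumptions 1 and 2, for $\epsilon\in(0,1/2]$, TAG returns an $\epsilon$-solution with probability one. Its expected number of oracle calls is*
$$O\Big((n+nh+W)\,\Lambda^2\big(\Lambda+\log\tfrac1\epsilon\big)\Big).$$

## 6 LOWER BOUND AND DISCUSSIONS

The term $nh$ cannot be removed. The next theorem places no span condition on the method and no bound on its query points.

**Theorem 7.** *Fix $n$, $\mu$ and any profile with all $L_i\ge2\mu$. There is a dimension, polynomial in $n$ and $\bar\kappa$, in which the following holds. Suppose a randomized blind method, which may know the profile, returns a $\frac12$-solution with probability at least $2/3$ on every instance with that profile. Then on some such instance it makes $\Omega(n+nh+W)$ calls in expectation. The bound $\Omega(n+W)$ also holds for methods that are not blind.*

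In the hard instance, each stiff loss looks like an ordinary one until the previous stiff loss has been found. Each discovery then takes a constant fraction of a pass through the data.

**Corollary 8.**

1. *For infinitely many $n$, blind methods need $\Omega(n^{4/3})$ calls on a profile with $\bar\kappa\le n+2$. Hence no blind method has complexity $\tilde O(n+\bar\kappa)$.*
2. *Over the profiles of Theorem 7, the largest ratio between the blind complexity and the complexity with known constants is $\tilde\Theta(\sqrt n)$.*
3. *For $n\ge2$ and $\kappa\ge4$, the blind complexity over all instances with $\bar\kappa\le\kappa$ is $\tilde\Theta(n\kappa^{1/3}+\sqrt{n\kappa})$.*

Table 1 shows that learning the constants can recover all, part, or none of the benefit of knowing them.

**Table 1:** Oracle calls, up to logarithms, when $k$ losses have $w_i=w$ and the rest have $L_i=2\mu$.

| $k$ | $w$ | Known constants | Uniform sampling bound | Optimal blind method |
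|---|---|---|---|---|
| $1$ | $n$ | $n$ | $n^2$ | $n$ |
| $n^{1/4}$ | $n^{3/4}$ | $n$ | $n^{7/4}$ | $n^{5/4}$ |
| $n^{1/3}$ | $n^{1/3}$ | $n$ | $n^{4/3}$ | $n^{4/3}$ |
| $n^{1/2}$ | $n^{1/2}$ | $n$ | $n^{3/2}$ | $n^{3/2}$ |

## 7 RELATED WORKS AND DISCUSSIONS

**Adaptive Sampling and Step Sizes:** Borsos et al. (2018) and Zhao et al. (2023) learn sampling distributions by online learning, and their guarantees involve the regret of the sampler. Theorem 7 shows that a polynomial overhead is unavoidable for any such scheme in the oracle model. Liu et al. (2022) adapt to one unknown smoothness constant shared by all losses. Nesterov (2012) doubles separate estimates in coordinate descent.

**Accelerated Incremental Methods:** IAG is due to Blatt et al. (2007). Updates (3) and (5) are a variant of the primal-dual methods of Lan and Zhou (2018) and Jin et al. (2022), with a correction step like that of Condat and Richtárik (2023). A round is an inexact step of the method of multipliers (Rockafellar, 1976), and (1) acts as a relative-error criterion in the sense of Solodov and Svaiter (1999). The outer loop follows Monteiro and Svaiter (2013) and Lin et al. (2015). The new ingredients are the treatment of undetected failures in Lemma 5 and the balancing rule for $t$.

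**Lower Bounds:** Randomly rotated chains with flat regions come from Woodworth and Srebro (2016), and our $\Omega(n+W)$ bound adapts their argument. Carmon et al. (2021) hide the links of a chain among many functions to prove a lower bound for minimizing their maximum. We use that device for the $\Omega(nh)$ bound.

**Comparison with C-FLAG:** Keshri et al. (2025), building on the federated IAG of Mitra et al. (2021), assume a known common smoothness constant and adapt client rates to protect earlier tasks. Our frozen memory and forgetting term resemble theirs, and we take from them the pairing of IAG with client-wise adaptive rates. Here those rates serve to learn the constants. Our proofs do not use their convergence results.

## 8 CONCLUSIONS AND FUTURE WORK

Up to logarithmic factors, not knowing the smoothness constants costs $h$ additional passes through the data. TAG achieves this cost, and no randomized method does better.

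The bounds differ by logarithmic factors, and TAG needs $\mu$, function values and $O(nd)$ memory. The lower bound concerns high-dimensional black-box losses, so it does not apply when the constants can be read from the data, as in linear models. We report no experiments. The exact logarithmic factors remain open.

# Supplementary Material

## 1 PROOFS AND EXTENDED DISCUSSIONS

Let $x_P$ minimize $P$. For a table, write
$$\delta(y)=P(x_P)-d(y),\qquad S=\sum_i\frac{\|y_i-y_i^0\|^2}{M_i}.$$
Evaluating the lower model at $x_P$ gives
$$\frac\lambda2\|X(y)-x_P\|^2\le\delta(y). \tag{8}$$

### 1.1 Essential Lemma and Proof

**Lemma A.** *Every table satisfies*
$$S\le2\big(\delta(y^0)-\delta(y)\big)+R,\qquad \sum_iM_i\|X(y)-v_i\|^2\le2(S+R).$$
*There is a table $(u_i^\circ,y_i^\circ)$ with $R=0$.*

*Proof.* Put $x=X(y)$, and let $\ell_i^0$ be the tangent of $g_i$ at $v_i^0$. Convexity gives
$$\ell_i^0(x)=\ell_i^0(v_i)+\langle y_i^0,x-v_i\rangle\le g_i(v_i)+\langle y_i^0,x-v_i\rangle.$$
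Bounding $d(y^0)$ by the value of its model at $x$, and then using Cauchy–Schwarz, we get
$$d(y)-d(y^0)\ge\sum_i\langle y_i-y_i^0,x-v_i\rangle\ge S-\sqrt{RS}\ge\frac{S-R}2.$$
This is the first inequality. The second follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

For the last claim, let $(x^\circ,u^\circ)$ minimize the strongly convex function
$$\sum_i\Big[g_i(u_i)+\langle y_i^0,x-u_i\rangle+\frac{M_i}2\|x-u_i\|^2\Big]+\frac\lambda2\|x-z\|^2.$$
With $y_i^\circ=\nabla g_i(u_i^\circ)$, the optimality conditions are $x^\circ=u_i^\circ+(y_i^\circ-y_i^0)/M_i$ and $x^\circ=X(y^\circ)$. ∎

### 1.2 Proofs of the Lemmas and Theorem 6

**Proof of Lemma 1.** Fix the drawn index $i$ and put
$$b=y_i^+-y_i^\circ,\qquad \eta=D_i(u_i^+,v_i^+),\qquad B=D_i(u_i,u_i^\circ)+\frac{\|y_i-y_i^\circ\|^2}{2M_i}.$$
The tangent at $v_i^+$ lies below $g_i$. Hence, for every $u$,
$$D_i(u_i^+,u_i^\circ)-D_i(u,u_i^\circ)\le\langle b,u_i^+-u\rangle+\eta.$$
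By (7) and Lemma A,
$$\phi_i^+-\phi_i=u_i^+-u_i+\frac{e_i}{M_i},\qquad \phi_i^+-x^\circ=u_i^+-u_i^\circ+\frac b{M_i}.$$
Also $\|b\|^2-\|y_i-y_i^\circ\|^2=2\langle b,e_i\rangle-\|e_i\|^2$. Taking $u=u_i$ and then $u=u_i^\circ$ therefore gives
$$B^+-B\le\langle b,\phi_i^+-\phi_i\rangle-\frac{\|e_i\|^2}{2M_i}+\eta,\qquad B^+\le\langle b,\phi_i^+-x^\circ\rangle+\eta.$$
Add $\tau_i$ times the second inequality to the first. Since $\phi_i^+-\phi_i=\tau_i(\hat x-\phi_i^+)$,
$$(1+\tau_i)B^+\le B+\tau_i\langle b,\hat x-x^\circ\rangle-\frac{\|e_i\|^2}{2M_i}+(1+\tau_i)\eta. \tag{9}$$

Let $A$, $\hat A$ and $A^+$ denote $\frac\lambda2\|\cdot-x^\circ\|^2$ at $x$, $\hat x$ and $x^+$. By (3) and convexity,
$$(1+\tau_i)\frac{\lambda}{4n}\|\phi_i^+-x^\circ\|^2\le\frac\lambda{4n}\|\phi_i-x^\circ\|^2+\frac{\tau_i}{2n}\hat A. \tag{10}$$
Put $c_j=\langle y_j-y_j^\circ,\hat x-x^\circ\rangle$. From (3),
$$x-\hat x=s(\hat x-x^\circ)+\frac s\lambda\sum_j(y_j-y_j^\circ).$$
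Consequently
$$A-\hat A\ge\lambda\langle x-\hat x,\hat x-x^\circ\rangle=2s\hat A+s\sum_jc_j.$$
From (5),
$$A^+=\hat A-\tau_i\langle e_i,\hat x-x^\circ\rangle+\frac{\tau_i^2}{2\lambda}\|e_i\|^2,\qquad A^+\le2\hat A+\frac{\tau_i^2}{\lambda}\|e_i\|^2.$$
These three relations yield
$$\Big(1+\frac s2\Big)A^+\le A-s\hat A-s\sum_jc_j-\tau_i\langle e_i,\hat x-x^\circ\rangle+\frac{(1+s)\tau_i^2}{2\lambda}\|e_i\|^2. \tag{11}$$

Add (9), (10) and (11), use $b-e_i=y_i-y_i^\circ$, and include the remaining terms of $\Phi^+$:
$$\Phi^+\le A+\sum_j(1+\tau_j)\Psi_j-\tau_i\Psi_i+\Big(\frac{\tau_i}{2n}-s\Big)\hat A+\tau_ic_i-s\sum_jc_j+\Gamma_i.$$
Because $p_i\tau_i=s$, averaging over $i$ cancels the $c_j$ and gives
$$\mathbb E[\Phi^+]\le A+\sum_j(1+\tau_j-s)\Psi_j-\frac s2\hat A+\sum_ip_i\Gamma_i.$$
Finally, $(1+s/2)^{-1}\le1-s/3$ and $s/(1+\tau_j)\ge s/3$. ∎

**Proof of Lemma 2.** Strong convexity of $P$ gives $\|x_P-z\|\le r$. The initial table has $v_i=z$ and $d(y)=P(z)-\Delta_0$, which proves the case $j=0$.

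Failed rounds leave the memory and $\Delta$ unchanged. Suppose a round with $\delta(y^0)\le\Delta_j$ succeeds, and put $x'=X(y)$. Then $R\le\Delta_j/2$, so Lemma A gives $S+R\le3\Delta_j$ and
$$\sum_iM_i\|x'-v_i\|^2\le6\Delta_j.$$
The closing tests now imply
$$\delta(y)\le P(x')-d(y)=\sum_iD_i(x',v_i)\le\tfrac68\Delta_j=\Delta_{j+1}.$$
Since $M_i\ge4\lambda$, we have $\|x'-v_i\|\le r$. By (8), $\|x'-x_P\|\le r$. Thus $\|v_i-z\|\le3r$, which completes the induction.

Let $\kappa'=1+\bar L/\lambda\le2\bar\kappa$. The function $P$ is $\lambda\kappa'$-smooth, so $\|z-x_P\|\ge r/\kappa'$. After $j$ successful rounds, (8) gives $\|x'-x_P\|\le(3/4)^{j/2}r$. Once $(3/4)^{j/2}\le1/(2\kappa'^2)$,
$$\|\nabla F(x')+\lambda(x'-z)\|=\|\nabla P(x')\|\le\frac{\lambda r}{2\kappa'}\le\lambda\|x'-z\|.$$
Squaring gives (6). ∎

**Proof of Lemma 3.** Put $g=\nabla F(x')$. Expanding the square, and using convexity of the squared norm and strong convexity of $F$, we obtain
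$$\frac\mu2\|q^+-x^*\|^2\le(1-\theta)\frac\mu2\|q-x^*\|^2-\theta(F(x')-F^*)-\theta(1-\theta)\langle g,q-x'\rangle+\frac{\theta^2}{2\mu}\|g\|^2.$$
Let $\mathcal E$ be the quantity in the lemma. Add $F(x')-F^*$ to both sides, and use $F(x')\le F(\bar x)+\langle g,x'-\bar x\rangle$ and $\bar x+\theta q=(1+\theta)z$. This gives
$$\mathcal E^+\le(1-\theta)\mathcal E-(1-\theta^2)\langle g,z-x'\rangle+\frac{\|g\|^2}{8\lambda}.$$
By (6) and $\theta\le1/2$, the last two terms have a nonpositive sum. ∎

**Proof of Lemma 4.** Smoothness gives $D_i(u,v)\le\frac12\mu w_i^2\|u-v\|^2$. A failure therefore implies $M_i<4\mu w_i^2$, which proves the bound on $M_i$. It follows that
$$\frac1s=2\sum_i\sqrt{M_i/\lambda}\le4n+2\sqrt8\,\frac Wt.$$

Since $M_i\ge4\mu t^2$, a failure also implies $w_i>t$. Level $t$ is doubled only after more than $t$ distinct losses have failed, and then $h\ge t$. Hence $t\le\max\{1,2h\}$ throughout.

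At one level, at most $t+1$ distinct losses fail. By the bound on $M_i$, each fails at most $\log_2(2\bar\kappa)$ times. ∎

**Proof of Lemma 5.** Define an ideal round that uses the same random indices and never stops. It applies (4) whenever the resulting test passes. Otherwise it sets
$$u_i^+=v_i^+=\arg\min_u\Big\{g_i(u)-\langle y_i^0,u\rangle+\frac{M_i}2\|u-\phi_i^+\|^2\Big\},\qquad y_i^+=\nabla g_i(v_i^+).$$
Both refreshes preserve (7), and both satisfy
$$M_i\|u_i^+-v_i^+\|\le\|e_i\|,\qquad D_i(u_i^+,v_i^+)\le\frac{\|e_i\|^2}{8M_i}.$$
By (2), therefore,
$$\Gamma_i\le\Big[\frac54\Big(\frac18+\frac1{32}+\frac18\Big)-\frac12\Big]\frac{\|e_i\|^2}{M_i}\le0.$$
Lemma 1 gives $\mathbb E[\Phi_k]\le e^{-sk/3}\Phi_0$ after $k$ ideal steps.

We first bound $\Phi_0$. By Lemma 2, $\delta(y^0)\le\Delta_0$ and $\|v_i^0-z\|\le3r$. Lemma A, applied to the table with residual zero, gives $\delta(y^\circ)\le\Delta_0$ and $S^\circ\le2\Delta_0$. Hence $\|x^\circ-z\|\le2r$ by (8), and $\|u_i^\circ-x^\circ\|^2\le S^\circ/M_i\le r^2$. It follows that
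$$\Phi_0\le\frac54\Big(2\lambda r^2+18\bar Lr^2+\Delta_0+\frac{25}4\lambda r^2\Big)\le70\bar\kappa\Delta_0.$$

Next we bound $R$ by $\Phi$. Put $N=\sum_iM_i/\lambda$, so that $4n\le N\le4n+8\bar\kappa$ by Lemma 4. By (7), the $i$-th vector in the definition of $R$ equals
$$(X(y)-x^\circ)+(x^\circ-\phi_i)+(u_i-v_i).$$
Cauchy–Schwarz gives $\|X(y)-x^\circ\|^2\le2N\Phi/\lambda$. Thus
$$R\le3(2N^2+4nN+32)\Phi\le15N^2\Phi.$$

Suppose the round is called with $\Delta=\Delta_j$, where $j=O(\Lambda)$ by Lemma 2. If the real round takes more than $k$ steps, then its first $k$ steps agree with the ideal round and $R_k>\Delta_j/2$. By Markov's inequality for the ideal round, this has probability at most
$$Ce^{-sk/3},\qquad C=2100N^2\bar\kappa(4/3)^j.$$
The expected number of steps is therefore at most $1+\frac3s(1+\log C)=O(\Lambda/s)$. Lemma 4 completes the proof. ∎

**Proof of Theorem 6.** Initially $\mathcal E\le2(F(x_0)-F^*)$. Lemma 3 and the stopping rule show that the output is an $\epsilon$-solution.

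Give each round, and each execution of step 2, the weight $1/t$. We bound the total weight along every run.

- The completed outer iterations satisfy $\sum\theta\le\log(2/\epsilon)+1/2$. At most one iteration is abandoned at each level, and the levels are powers of two. So the executions of step 2 have total weight $O(\log(2/\epsilon))$.
- By Lemma 2, the successful rounds have total weight $O(\Lambda\log(2/\epsilon))$.
- By Lemma 4, there are $O(\Lambda)$ levels, and the failed rounds at each level have total weight $O(\Lambda)$.

By Lemmas 4 and 5, the conditional expected cost of each item is at most its weight times $O((n+nh+W)\Lambda)$. Summing with the tower property gives the stated bound. In particular, TAG terminates with probability one. ∎

## 2 PROOF OF THE LOWER BOUND

By scaling and translation, take $\mu=1/2$ and $x_0=0$. Then $L_i=nw_i^2/2\ge1$.

### 2.1 Chains

Let $\rho(x)=\sqrt{1+\|x\|^2}$. A *chain* has a length $m=T+1\ge1$, a weight $\beta>0$, and orthonormal vectors $\xi_1,\dots,\xi_m$. It has $m$ *pieces*. The first piece is $-\beta\sqrt m\langle\xi_1,x\rangle$. For $2\le j\le m$, piece $j$ is
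$$4T^2\big(a_j(x)\big)_+^2,\qquad a_j(x)=\langle\xi_{j-1}-\xi_j,x\rangle-2c\rho(x).$$

We use families of chains with $\sum\beta^2=1$. Let $\bar m$ be their total length, and set $c=1/(100n\bar m^3)$. The $\bar m$ vectors form a uniformly random orthonormal frame in $\mathbb R^d$.

Every piece has one *owner* in $\{1,\dots,n\}$, chosen independently of the frame. Each loss $i$ owns pieces of at most one chain, and that chain has $T\le w_i/13$. Define
$$f_i(x)=\tfrac12\|x\|^2+n\cdot(\text{sum of the pieces owned by } i).$$

**Lemma B.** *Each $f_i$ is $\frac12$-strongly convex and $L_i$-smooth.*

*Proof.* We have $\|\nabla\rho\|\le1$, $0\preceq\nabla^2\rho\preceq I/\rho$, and $(a_j)_+\le\sqrt2\rho$. Along a line with unit direction $v$, the function $\frac12(a_j)_+^2$ has a locally Lipschitz derivative. Almost everywhere, its second derivative is
$$\mathbf 1_{a_j>0}\langle\nabla a_j,v\rangle^2-2c(a_j)_+\,v^\top\nabla^2\rho\,v.$$
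This lies between $-3c$ and $2\langle\xi_{j-1}-\xi_j,v\rangle^2+8c^2$.

Now $\sum_j\langle\xi_{j-1}-\xi_j,v\rangle^2\le4$ and $8c^2T\le1$. So the second derivative of $f_i$ lies between $1-24cnT^3\ge\frac12$ and $1+72nT^2$. If $T=0$, the upper bound is $1\le L_i$. If $T\ge1$, it is at most $169nT^2/2\le L_i$. ∎

**Lemma C.** *Let $\mathcal A$ be a set of chains with $\sum_{\mathcal A}\beta^2\le1/8$. Suppose the last vector of every other chain satisfies $|\langle\xi_m,x\rangle|\le c\rho(x)$. Then $x$ is not a $\frac12$-solution.*

*Proof.* We have $F(0)=0$. At the point $\sum_{\text{chains}}\beta m^{-1/2}\sum_j\xi_j$, all $a_j$ are negative and $F=-1/2$. A $\frac12$-solution must therefore satisfy $F(x)\le-1/4$.

We may assume $F(x)\le0$. The nonlinear pieces are nonnegative, so $\|x\|\le2\sqrt{\bar m}$ and $\rho(x)\le3\sqrt{\bar m}$.

For one chain, put $U=\sum_j(a_j(x))_+$. Telescoping gives
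$$\langle\xi_1,x\rangle\le\min_j\langle\xi_j,x\rangle+2Tc\rho(x)+U.$$
The nonlinear pieces sum to at least $4TU^2$. Moreover $4TU^2-\beta\sqrt m\,U\ge-\beta^2/8$, because $m\le2T$ if $T\ge1$, and $U=0$ if $T=0$. The pieces of the chain thus sum to at least
$$-\beta\sqrt m\,\min_j\langle\xi_j,x\rangle-\frac{\beta^2}8-2\beta\sqrt m\,Tc\rho(x).$$

For a chain outside $\mathcal A$, the minimum is at most $c\rho(x)$. For a chain in $\mathcal A$, let $\Pi$ be the projection onto its span. Then $\sqrt m\min_j\langle\xi_j,x\rangle\le\|\Pi x\|$, and $\frac12\|\Pi x\|^2-\beta\|\Pi x\|\ge-\beta^2/2$. The spans are orthogonal, so summing over the chains gives
$$F(x)\ge-\frac18-\frac1{16}-6c\bar m^2>-\frac14.\qquad∎$$

### 2.2 An Ideal Oracle

Fix a budget of $Q$ calls. The ideal oracle reveals the pieces of each chain in order, and revealing piece $j$ means revealing $\xi_j$. On a call $(i,x)$, if $i$ owns the first unrevealed piece of a chain, the oracle reveals that one piece. It then answers as though $i$ owned only its revealed pieces.

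Condition on the owners and on the random seed of the method. Each query in the ideal game, and the output, is determined by the vectors revealed earlier. Given those vectors, every unrevealed $\xi$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$\Pr\big[|\langle\xi,x\rangle|>c\rho(x)\big]\le\frac1{c^2(d-\bar m)}.$$

Take $d\ge\bar m+50(Q+1)\bar m/c^2$. Let $\mathcal G$ be the event that $|\langle\xi,x\rangle|\le c\rho(x)$ for every query or output $x$ within the budget and every $\xi$ unrevealed when $x$ was chosen. A union bound gives $\Pr[\mathcal G]\ge49/50$.

On $\mathcal G$, the ideal answers are the true answers. Indeed, suppose a piece owned by $i$ is still unrevealed after a call $(i,x)$. Then it is a nonlinear piece, and both of its vectors were unrevealed before the call. So $a_j(x)\le0$, and the value and gradient of that piece vanish. By induction, the real and ideal runs coincide on $\mathcal G$.

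### 2.3 Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** We give two distributions over instances. Under each, a method returns a $\frac12$-solution within $Q$ calls with probability at most $1/6$. A method that succeeds with probability $2/3$ must then make at least $Q+1$ calls with probability at least $1/2$. Its expected cost on some instance is therefore at least $(Q+1)/2$.

*Known owners.* Let loss $i$ own an entire chain of length $m_i=1+\lfloor w_i/13\rfloor$, with $\beta_i^2=m_i/\bar m$. Then $\bar m\ge\max\{n,W/13\}$. Put $Q=\lfloor\bar m/8\rfloor$.

Each call reveals at most one vector, so the fully revealed chains have $\sum\beta_i^2\le1/8$. By Lemma C, the method cannot succeed within the budget on $\mathcal G$. This proves $\Omega(n+W)$, even when the assignment of the constants is public.

*Hidden owners.* Suppose $h\ge1$. Use a single chain with $\beta=1$ and length $m=1+\lfloor h/13\rfloor\le h$. Draw a uniformly random permutation $\pi$. Give the $j$-th largest constant to loss $\pi(j)$, and let $\pi(j)$ own piece $j$ for $j\le m$. Each owner has $w_{\pi(j)}\ge h$, so Lemma B applies. Put $Q=\lfloor nm/32\rfloor$.

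In the ideal game, stage $j$ starts once $j-1$ pieces are revealed, and it ends with the next call to $\pi(j)$. Condition on the seed, the frame, and $\pi(1),\dots,\pi(j-1)$. These determine all earlier stages. They also determine the sequence of indices that the method queries in stage $j$ until that stage ends. Under this conditioning, $\pi(j)$ is uniform on $n-j+1\ge12n/13$ indices.

Call a stage *short* if it ends within $n/16$ calls. Each stage is short with probability at most $13/192<1/14$. Revealing the whole chain within $Q$ calls requires at least $m/2$ short stages. By Markov's inequality, this has probability at most $1/7$.

If the chain is not fully revealed and $\mathcal G$ holds, Lemma C applies with $\mathcal A=\emptyset$. The success probability within the budget is thus at most $1/7+1/50<1/6$. Since $m\ge h/13$, this proves $\Omega(nh)$.

The larger of the two bounds is $\Omega(n+nh+W)$. In both constructions, $d$ is polynomial in $n$ and $\bar\kappa$. ∎

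**Proof of Corollary 8.** For $n\ge2$ and $1\le k\le n$, let profile $\mathcal P_k$ have $k$ constants equal to $nk^2\mu$ and the rest equal to $2\mu$. It satisfies
$$h\ge k,\qquad \bar\kappa\le k^3+2,\qquad W\le k^2+\sqrt{2n}.$$

1. Apply Theorem 7 to $\mathcal P_k$ with $n=k^3$.

2. With known constants the complexity is $\tilde\Theta(n+W)$, by Jin et al. (2022) and Theorem 7. Every profile has $W\ge h^2$, so $nh\le\frac{\sqrt n}2(n+W)$. Theorem 6 then bounds the ratio by $\tilde O(\sqrt n)$. The profile $\mathcal P_k$ with $k=\lfloor\sqrt n\rfloor$ attains this order.

3. The upper bound follows from Theorem 6, since $h^3\le\bar\kappa$ and $W\le\sqrt{n\bar\kappa}$. The profile with all $L_i=\kappa\mu$ gives $\Omega(\sqrt{n\kappa})$, and this term dominates when $\kappa\ge n^3$. For $4\le\kappa<n^3$, the profile $\mathcal P_k$ with $k=\lfloor(\kappa/2)^{1/3}\rfloor$ has $\bar\kappa\le\kappa$ and gives $\Omega(n\kappa^{1/3})$. ∎
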